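# ON COMPARISON OF TWO ESTIMATES OF TRANSITION PROBABILITIES IN FINITE MARKOVIAN DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Kobayashi, Fujikawa and Kurano [1] ask whether the effort of estimating unknown transition probabilities is repaid. They show that it is in the limit: under their regularity conditions, the true return of the policy computed from the estimate tends to the optimum.

We ask the same question about a single step. When is a new estimate sure to give a policy at least as good as that of an old estimate, whatever the return function? For finite state and action spaces, with returns $r(s,a,s')$ as in [1], we obtain the following answers in the discounted case.

* Theorem 1 gives a necessary and sufficient condition for arbitrary laws. In particular, if the new estimate is exactly right whenever the old one is, then it is never worse than the old one.
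* Theorem 2 lists all nontrivial improvements when the true law is in general position and there are at least three actions. Either the old estimate has only one wrong row, or it is a projective image of the true law.
* Theorem 3 shows, in quantitative form, that for every true law almost every estimate can be improved only by the true law itself. With at least three states, a version holds for returns $r(s,a)$.

Theorem 4 treats the average case under irreducibility. In § 5, an estimate with two wrong rows moves along a straight line to the truth, and the true return falls by a fixed amount exponentially many times.

For a single decision the answer is known: one belief is less harmful than another exactly when it lies between the other and the truth. See Frick, Iijima and Ishii [2], and [3] for related properties of scoring rules. For decision processes, Batra [4] determines when two laws have the same optimal actions for all returns, and Bhamidipaty et al. [5] study when two laws rank policies differently for a fixed return. Both compare two laws, whereas our question involves three. That a more accurate model may control worse has been observed experimentally [6].

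## § 2. Markovian Decision Processes.

Let $S=\{1,\dots,N\}$ with $N\ge2$, let $A$ be finite with $|A|\ge2$, and put $X=SA$. A *law* $Q$ assigns a probability row vector $q(x)=q(\cdot/x)$ to each pair $x\in X$. The space $M(SAS)$ of returns carries the maximum norm, and $M(SA)$ is the subspace of returns which ignore the next state. We write $\bar r(x)=\sum_{s'}q(s'/x)r(x,s')$.

A *policy* means a non-randomized stationary policy $f$, and we identify it with its graph in $X$. For $x=(s,a)\notin f$, let $f^x$ be the policy obtained by replacing $\bar x=(s,f(s))$ with $x$. We call $e=(f,x)$ an *edge at $s$*. A *face* is a set of policies $F=\prod_sF(s)$, and its edges are those with $f,f^x\in F$.

For $x=(s,a)$ define a row vector $b(x)$ as follows, $\epsilon_s$ being the $s$-th unit vector.

(1) *The discounted case.* Here $0<\alpha<1$ and $b(x)=\epsilon_s-\alpha q(x)$.

(2) *The average case.* Here $Q$ is assumed *irreducible*, that is, every policy induces an irreducible chain, and $b(x)=\epsilon_s-q(x)+\epsilon_1$.

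Let $B$ be the matrix with rows $b(x)$. Its square submatrix $B_f$ is invertible, and we put $V_f=B_f^{-1}\bar r|_f$. The discounted return is $\phi(s,f)=V_f(s)$, and the average return is $\Psi(s,f)=V_f(1)$.

Let $W=\{w\in\mathbb R^X:wB=0\}$. For an edge $e=(f,x)$ there is exactly one $c_e\in W$ supported in $f\cup\{x\}$ with $c_e(x)=1$. The test quantity of policy iteration is the linear functional

$$G_e(r)=\bar r(x)-b(x)V_f=\sum_zc_e(z)\bar r(z).\tag{2.1}$$

We use the following standard facts [7].

(H1) A policy $f\in F$ is optimal in $F$ if and only if $G_e(r)\le0$ for all edges of $F$ leaving $f$. It is the only optimal one if and only if all these inequalities are strict.

(H2) The optimal policies in $F$ form a nonempty face, on all of whose edges $G_e(r)=0$.

(H3) For an edge $e=(f,x)$ at $s$, the return of $f^x$ from $s$ minus that of $f$ equals $mG_e(r)$. In the discounted case $m\ge1$. In the average case $m>0$ is the stationary probability of $s$ under $f^x$.

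As $B_{f^x}$ is invertible, $c_{f,x}(\bar x)\ne0$. Uniqueness of $c_e$ gives, for $y\notin f\cup\{x\}$,

$$c_{f^x,\bar x}=\frac{c_{f,x}}{c_{f,x}(\bar x)},\qquad c_{f^x,y}=c_{f,y}-\theta_{yx}c_{f,x},\qquad\theta_{yx}=\frac{c_{f,y}(\bar x)}{c_{f,x}(\bar x)}.\tag{2.2}$$

The functionals $G_e$ satisfy the same linear relations. Uniqueness also gives:

(H4) If $c_e$ vanishes wherever $Q'$ differs from $Q$, then $c_e$ and $G_e$ are the same for $Q'$ as for $Q$.

## § 3. Comparison of Estimated Processes.

Let $Q_0$ be the true law, $Q_2$ an old estimate and $Q_1$ a new one. An index $i$ marks the quantities computed from $Q_i$. The set of wrong rows of the old estimate is

$$Z=\{z\in X:q_2(z)\ne q_0(z)\}.$$

Call $r$ *regular* if $Q_1$ and $Q_2$ each have only one optimal policy for $r$, and denote these by $f_1$ and $f_2$.

DEFINITION. We write $Q_1\succeq Q_2$ if, for every regular $r\in M(SAS)$ and every initial state, the true return of $f_1$ is at least that of $f_2$.

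The regular returns form an open dense set on which $f_1$ and $f_2$ are locally constant. Hence it suffices to check the definition outside any finite union of hyperplanes, and $\succeq$ is transitive.

REMARK. For an error in the return function, moving straight toward the truth never hurts. Let $f_t$ be optimal for $r+tu$, and let $0\le t<t'$. Multiply the inequality expressing that $f_t$ beats $f_{t'}$ for $r+tu$ by $t'$, multiply the reverse inequality for $r+t'u$ by $t$, and add. It follows that $f_t$ is at least as good as $f_{t'}$ for $r$.

## § 4. Efficiency of One Estimate Relative to Another.

Two conditions will be used, each only where it is named.

(A) Any $N$ rows of $B_0$ are linearly independent.

(B) $Q_1$ is irreducible, and under every policy the transitions possible under both $Q_0$ and $Q_2$ lead from every state to every other.

Condition (A) holds for almost every $Q_0$, since each row ranges over an open part of an affine hyperplane which spans $\mathbb R^N$.

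### 4.1. Discounted Case.

THEOREM 1. *For any three laws the following are equivalent.*

(i) $Q_1\succeq Q_2$.

(ii) *For every regular $r$, if $f_2$ is truly optimal, then so is $f_1$.*

(iii) *For every edge $e$ there is $\lambda_e\in[0,1]$ with $G^1_e=(1-\lambda_e)G_e^0+\lambda_eG_e^2$.*

(iv) *We have $q_1=q_0$ outside $Z$, and $q_1=(1-\kappa)q_0+\kappa q_2$ on $Z$ for some $\kappa:Z\to[0,1]$. Moreover, for every edge $e$ there is $\lambda_e\in[0,1]$ with*

$$(1-\lambda_e)\,\kappa(z)\,c_e^0(z)=\lambda_e\,(1-\kappa(z))\,c_e^2(z)\qquad(z\in Z).\tag{4.1}$$

The proof rests on three lemmas. The first adapts the separation argument familiar from the one-step problem, and the second follows a path of optimal policies as in parametric programming [8]. Functionals are measured in the dual norm.

LEMMA 1. *Let $R$ be $M(SAS)$ or $M(SA)$, and let $e=(f,x)$. Suppose that, on $R$, $G_e^1$ has distance $\eta>0$ from the segment $[G_e^0,G_e^2]$. Then there is $r\in R$ with $\|r\|\le1$ such that $f$ is the only optimal policy under $Q_1$, $f^x$ is the only one under $Q_0$ and under $Q_2$, and $G^0_e(r)\ge\eta/K$. The constant $K$ depends only on $\alpha$.*

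PROOF. By separation, choose $\|r\|\le1$ with $G_e^0(r),G_e^2(r)\ge G_e^1(r)+\eta$. For every law $G_e(1_x)=1$. Adding a multiple of $1_x$, we may therefore arrange that $G^1_e(r)=-\eta/2$ and $G^0_e(r),G^2_e(r)\ge\eta/2$.

Next subtract a large constant from $r$ at all pairs $y\notin f\cup\{x\}$. This leaves $V_f$, $V_{f^x}$ and $G_e$ unchanged, and makes $G_{f,y}$ and $G_{f^x,y}$ negative under all three laws. By (H1) and (H3), the optimal policies are as asserted. Every test quantity has norm at most $2/(1-\alpha)$, so both modifications are bounded in terms of $\alpha$. It remains to rescale $r$. ∎

LEMMA 2. *Let $Q^{[t]}$, $0\le t\le1$, be laws with $G_e^{[t]}=(1-\lambda_e(t))G_e^0+\lambda_e(t)G_e^2$, where each $\lambda_e:[0,1]\to[0,1]$ is continuous and either constant or strictly decreasing. Then $Q^{[1]}\succeq Q^{[0]}$.*

PROOF. Take $r$ such that no $G_e^{[0]}(r)$ or $G_e^{[1]}(r)$ vanishes. If $G_e^{[\tau]}(r)=0$, then $0<\tau<1$, the function $\lambda_e$ is strictly decreasing, and

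$$G_e^{[t]}(r)=G_e^0(r)\bigl(1-\lambda_e(t)/\lambda_e(\tau)\bigr).$$

So $\tau$ is the only zero, and for $t>\tau$ the sign is that of $G_e^0(r)$.

Outside the finitely many such $\tau$, the optimal policy is unique and locally constant. Let $g$ and $g'$ be its values just before and just after $\tau$. By continuity both lie in the optimal face $F$ at $\tau$, on all of whose edges $G_e^{[\tau]}(r)=0$. The edges of $F$ leaving $g'$ have negative test quantities just after $\tau$, hence also under $Q_0$. Thus $g'$ is truly optimal in $F$, and so it is at least as good as $g$. ∎

Given a law, a face $F$ and a set $Y\subset X$, call a state $s$ *$Y$-active in $F$* if $c_e|_Y\neq0$ for some edge $e$ of $F$ at $s$.

LEMMA 3. *Suppose that every $c_e$ vanishes on $Z'$ or vanishes on $Z''$. In a face with at most two actions at each state, no state is both $Z'$-active and $Z''$-active.*

PROOF. We use induction on the number of states with two actions. Let $F(s)=\{a,a'\}$ and $x=(s,a')$, and let $F'$ be the face obtained by fixing $a$ at $s$. By (2.2), it is enough to consider the edges $(g,x)$ with $g\in F'$.

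Take a return $u\in M(SA)$ supported in $Z'$. If $(g,y)$ is an edge of $F'$ at a state which is not $Z'$-active in $F'$, then $G_{g,y}(u)=0$, so $V_{g^y}=V_g$. Hence $G_{g,x}(u)=u(x)-b(x)V_g$ depends only on the actions of $g$ at the $Z'$-active states of $F'$. As $u$ is arbitrary, the same is true of $c_{g,x}|_{Z'}$. Likewise $c_{g,x}|_{Z''}$ depends only on the actions at the $Z''$-active states of $F'$.

These two sets of states are disjoint by induction. If $s$ were active in both senses in $F$, one policy $g$ would make both restrictions nonzero, contrary to the hypothesis. ∎

PROOF OF THEOREM 1. Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 1.

*(iii) implies (iv).* Apply (iii) for $e=(f,x)$ to returns supported at $x$. This gives $q_1(x)=(1-\lambda_e)q_0(x)+\lambda_eq_2(x)$. Every $x$ occurs in some edge, so $Q_1$ has the stated form. Returns supported at an arbitrary $z$ give

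$$c_e^1(z)q_1(z)=(1-\lambda_e)c_e^0(z)q_0(z)+\lambda_ec_e^2(z)q_2(z).\tag{4.2}$$

For $z\in Z$ the vectors $q_0(z)$ and $q_2(z)$ are linearly independent. Thus $(1-\kappa)c_e^1=(1-\lambda_e)c^0_e$ and $\kappa c_e^1=\lambda_ec_e^2$ on $Z$, and (4.1) follows.

*(iv) implies (iii), with the same $\lambda_e$.* Put $c=(1-\lambda_e)c_e^0+\lambda_ec_e^2$. By (4.1), $\kappa c=\lambda_ec_e^2$ on $Z$. So (4.2) holds for every $z\in X$ with $c$ in place of $c_e^1$, and it also holds with $b_i$ in place of $q_i$. Summing over $z$ gives $cB_1=0$. Therefore $c=c_e^1$, and (4.2) is (iii).

*(iv) implies (i).* For $0\le t\le1$ put $0^{[t]}=0$, and

$$v^{[t]}=\frac{v}{v+t(1-v)}\qquad(0<v\le1).$$

Equation (4.1) remains true with $\kappa^{[t]}$ and $\lambda_e^{[t]}$. For $t>0$ both sides are multiplied by the same factor, and $t=0$ follows by continuity. Let $Q^{[t]}$ be the law defined by $\kappa^{[t]}$, and put $Q_3=Q^{[0]}$. The preceding paragraph and Lemma 2 give $Q_1\succeq Q_3$. It remains to show $Q_3\succeq Q_2$.

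The law $Q_3$ differs from $Q_2$ only on $Z'=\{\kappa=0\}$, and from $Q_0$ only on $Z''=\{\kappa>0\}$. If $\lambda_e^{[0]}=0$, then $c_e^3=c_e^0$, and this vanishes on $Z''$ by (4.1). If $\lambda_e^{[0]}=1$, then $c_e^3=c_e^2$, and this vanishes on $Z'$. So Lemma 3 applies to $Q_3$.

Take $r$ with unique optimal policies $f_2,f_3$ and with all $G_e^3(r)\ne0$. Let $F(s)=\{f_2(s),f_3(s)\}$. With $V=V^2_{f_2}$, define

$$u(z)=[\bar r_2(z)-b_2(z)V]-[\bar r_3(z)-b_3(z)V].$$

Then $u$ is supported in $Z'$. The test quantities at $f_2$ are the same for $(Q_3,r+u)$ as for $(Q_2,r)$, so $f_2$ is optimal for $(Q_3,r+u)$.

Let $f_2(s)\ne f_3(s)$. For each of these two actions, consider the set of $\tau\in[0,1]$ at which some policy optimal in $F$ for $(Q_3,r+\tau u)$ uses it at $s$. The two sets are closed and nonempty and cover $[0,1]$, so they meet. By (H2), some edge $e$ of $F$ at $s$ then has $G_e^3(r+\tau u)=0$. Hence $G^3_e(u)\ne0$, and $s$ is $Z'$-active in $F$.

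By Lemma 3, no state is $Z''$-active in $F$. By (H4), $G_e^3=G_e^0$ on all edges of $F$. Thus $f_3$ is truly optimal in $F$, which contains $f_2$. ∎

We next solve the equations (4.1).

THEOREM 2. (a) *If $Z$ is a single pair, then $Q_1\succeq Q_2$ if and only if $Q_1$ lies on the segment $[Q_0,Q_2]$.*

(b) *Suppose that, for a function $d:X\to(0,\infty)$ and an $N\times N$ matrix $L$,*

$$d(x)b_2(x)=b_0(x)L,\qquad q_1(x)=\frac{q_0(x)+d(x)q_2(x)}{1+d(x)}\qquad(x\in X).\tag{4.3}$$

*Then $Q_1\succeq Q_2$.*

(c) *Assume* (A). *Assume also that $|A|\ge3$, or that $Z$ contains pairs at two different states. If $Q_1\succeq Q_2$ and $Q_1\notin\{Q_0,Q_2\}$, then we are in case* (a) *or case* (b).

The first equation of (4.3) says that a single projective transformation carries all the points $b_0(x)$ to the points $b_2(x)$. If $Q_0$ is strictly positive, every $L$ near the identity defines such a $Q_2$, with $d$ fixed by the row sums. Constant $d$ gives the equivalent laws of Batra [4]. In general, for $r\in M(SA)$, the law $Q_2$ selects the policy which is truly optimal for the distorted return $dr$. Applying (b) repeatedly shows that the estimates $(nq_0+dq_2)/(n+d)$ improve steadily as $n$ goes from $0$ to $\infty$.

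PROOF. (a) Necessity is contained in Theorem 1. Let $Z=\{z\}$. Along the segment, $c_e(z)$ is continuous, and by (H4) it vanishes everywhere if it vanishes once. Hence $c_e^0(z)c_e^2(z)\ge0$, and (4.1) has a solution $\lambda_e\in[0,1]$.

(b) If $w\in W_0$, then $dw\in W_2$. For $e=(f,x)$ it follows that $c_e^2=dc_e^0/d(x)$. So (4.1) holds with $\kappa=d/(1+d)$ and $\lambda_e=d(x)/(1+d(x))$.

(c) By Theorem 1 we have (iv), and we may suppose $|Z|\ge2$. Condition (A) says that a nonzero member of $W_0$ has at least $N+1$ nonzero entries. In particular $c^0_{f,x}$ vanishes nowhere on $f\cup\{x\}$.

For distinct $z,z'\in Z$ choose an edge $e=(f,z)$ with $z'\in f$. Equation (4.1) at $z$ gives $\lambda_e=\kappa(z)$. At $z'$ it then shows that $\kappa(z)=0$ implies $\kappa(z')=0$, and that $\kappa(z')=1$ implies $\kappa(z)=1$. Since $Q_1\notin\{Q_0,Q_2\}$, we have $0<\kappa<1$ on $Z$. Put $d=\kappa/(1-\kappa)$ there.

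Let $e=(g,y)$, where $g$ meets $Z$. By (4.1), $\lambda_e\ne0$. Also $\lambda_e\neq1$, for otherwise $c_e^2$ would vanish on $Z$ and equal $c_e^0$ by (H4). With $\rho_e=\lambda_e/(1-\lambda_e)>0$ we obtain

$$\rho_ec_e^2=d\,c_e^0\quad\text{on }Z.\tag{4.4}$$

*Case 1: there are $z,z'\in Z$ at different states.* For a policy $g$ meeting $Z$, define $T_g:W_0\to W_2$ by

$$T_gw=\sum_{y\notin g}\rho_{g,y}\,w(y)\,c^2_{g,y}.$$

Then $(T_gw)(y)=\rho_{g,y}w(y)$ for $y\notin g$. Since $w=\sum_{y\notin g}w(y)c^0_{g,y}$, equation (4.4) gives $T_gw=dw$ on $Z$.

Let $f$ contain $z$ and $z'$, and let $x,y\notin f$. The policy $f^x$ still meets $Z$. The vector $(T_f-T_{f^x})c^0_{f,y}$ lies in $W_2$ and vanishes on $Z$, so it lies in $W_0$. Its support is contained in $(f\cup\{x,y\})\setminus\{z,z'\}$, which has at most $N$ elements. It is therefore zero, and $T_f=T_{f^x}$.

The policies containing $z$ and $z'$ are connected by edges, so they and all their neighbours define the same map $T$. Every $y\in X$ lies outside one of these policies. Hence $T$ is multiplication by a positive function on $X$. This function extends $d$, and we keep that name for it. Now $\sum_xw(x)d(x)b_2(x)=0$ for all $w\in W_0$. So the columns of $\operatorname{diag}(d)B_2$ lie in the column space of $B_0$, and (4.3) holds.

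*Case 2: all of $Z$ lies at one state $s$, and $|A|\ge3$.* We derive a contradiction. For row vectors $\beta=(\beta_j)_{j\ne s}$, define the column vector $h(\beta)$ by $vh(\beta)=\det(v,(\beta_j)_{j\neq s})$. Take distinct $z,z'\in Z$ and put

$$\omega(h)=d(z')\,(b_0(z)h)(b_2(z')h)-d(z)\,(b_2(z)h)(b_0(z')h).$$

Suppose first that $\beta_j=b_0(j,f(j))$ for a policy $f\ni z'$, and let $e=(f,z)$ and $h=h(\beta)$. From $c_e^iB_ih=0$ we get $b_i(z)h=-c_e^i(z')\,b_i(z')h$ for $i=0,2$. By (4.4), $d(z)c_e^2(z')=d(z')c_e^0(z')$. Hence $\omega(h(\beta))=0$.

We extend this identity to arbitrary $\beta$, one index at a time. Suppose that it holds when the rows with indices in $J$ are arbitrary and the others are true rows at their respective states. Let $j\notin J$, and fix the true rows other than $\beta_j$. By (A), for a dense set of choices of the rows in $J$, three true rows at $j$ are pairwise independent modulo the remaining $N-2$ rows, and those rows are independent. As a function of $\beta_j$, $\omega(h(\beta))$ is then a quadratic form on a two-dimensional quotient which vanishes on three distinct lines. So it is zero, and by continuity the identity holds for $J\cup\{j\}$.

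Thus $\omega$ vanishes identically. By unique factorization, $b_0(z)$ is proportional to $b_0(z')$ or to $b_2(z)$. The first contradicts (A). The second gives $b_0(z)=b_2(z)$, since their sums are equal and nonzero, and this contradicts $z\in Z$. ∎

Under (A), part (c) omits only the case in which $|A|=2$ and $Z$ consists of the two pairs at one state. There Theorem 1 remains the criterion.

For most old estimates no partial improvement exists, even approximately. With $R$ as in Lemma 1, put $\delta(Q,Q')=\max_e\|G_e-G_e'\|$, the norm being taken on $R$. For $R=M(SAS)$, (2.1) gives

$$\delta(Q,Q')\ge\max_x\|q(x)-q'(x)\|_1,$$

and the right side is the distance used in [1]. For $R=M(SA)$, $\delta$ vanishes exactly when the two laws have the same optimal actions for every return in $R$ [4].

THEOREM 3. *Let $R=M(SAS)$, or let $R=M(SA)$ and $N\ge3$. For every $Q_0$ there is a polynomial $P$, not identically zero on the set of laws, with the following property. If $P(Q_2)\ne0$, there is $\gamma=\gamma(Q_0,Q_2,\alpha)>0$ such that, for every $Q_1$ with*

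$$\Delta=\min\{\delta(Q_1,Q_0),\ \delta(Q_1,Q_2)\}>0,$$

*some regular $r\in R$ with $\|r\|\le1$ makes $f_2$ truly optimal and gives*

$$\phi_0(s,f_1)\le\phi_0(s,f_2)-\gamma\Delta\quad\text{for some }s.$$

For $\|r\|\le1$, the true test quantities at $f_1$ are at most $\delta(Q_1,Q_0)$, so $f_1$ never loses more than $\delta(Q_1,Q_0)/(1-\alpha)$. Thus an estimate nearer to $Q_0$ than to $Q_2$ incurs a fixed fraction of its worst possible loss on a problem which the old estimate solved exactly.

PROOF. Fix a policy $f$. Write $G_x^i=G^i_{f,x}$ and $D_x=G_x^2-G_x^0$. We require, for all $x,y\notin f$ at different states, that

$$D_x,\ D_y\text{ be linearly independent on }R,\qquad\theta^0_{yx}\theta^0_{xy}\ne\theta^2_{yx}\theta^2_{xy}.\tag{4.5}$$

Each requirement is the non-vanishing of a rational function of $Q_2$, the first being a Gram determinant. We check that neither function is identically zero.

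Hold the rows of $Q_2$ on $f$ fixed. Then $c^2_{f,x}|_f=-b_2(x)B_{2,f}^{-1}$ and $c^2_{f,y}|_f$ vary independently over sets with interior in the hyperplane of coordinate sum $-1$. So $\theta_{yx}^2\theta_{xy}^2$ is not constant, and for $N\ge3$ the functionals $D_x,D_y$ can be made independent on $M(SA)$. On $M(SAS)$ they are independent whenever $x,y\in Z$, as returns supported at $x$ or at $y$ show. Let $P$ be the product of all the numerators.

Let $\eta$ be the largest distance of any $G_e^1$ from $[G_e^0,G_e^2]$, and choose $\lambda_e\in[0,1]$ giving the nearest points. Below, the constants in $O(\eta)$ do not depend on $Q_1$. Indeed, by compactness, the coefficients in (2.2) are bounded and the denominators are bounded away from zero.

Put $\lambda_x=\lambda_{f,x}$, $\mu=\lambda_{f^x,y}$ and $\theta^i=\theta^i_{yx}$. Substituting $G^i_{f^x,y}=G^i_y-\theta^iG^i_x$ into the approximate relation for the edge $(f^x,y)$ gives

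$$(\lambda_y-\mu)D_y-(\theta^1\lambda_x-\mu\theta^2)D_x-\bigl(\theta^1-(1-\mu)\theta^0-\mu\theta^2\bigr)G_x^0=O(\eta).$$

The three functionals are independent, by (4.5) and because their values at $1_x$ are $0,0,1$. So each coefficient is $O(\eta)$, and

$$\theta^1\lambda_x=\theta^2\lambda_y+O(\eta),\qquad\theta^1(1-\lambda_x)=\theta^0(1-\lambda_y)+O(\eta).$$

Eliminate $\theta^1$, and then exchange $x$ and $y$:

$$\theta^0_{yx}\,\lambda_x(1-\lambda_y)-\theta^2_{yx}\,\lambda_y(1-\lambda_x)=O(\eta),$$

$$\theta^2_{xy}\,\lambda_x(1-\lambda_y)-\theta^0_{xy}\,\lambda_y(1-\lambda_x)=O(\eta).$$

By (4.5), both $\lambda_x(1-\lambda_y)$ and $\lambda_y(1-\lambda_x)$ are $O(\eta)$. Hence so are $\lambda_x-\lambda_y$ and $\lambda_x(1-\lambda_x)$. Two pairs at the same state can be compared through a pair at another state. Therefore the $\lambda_x$ are all within $O(\eta)$ of $0$, or all within $O(\eta)$ of $1$.

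For one $i\in\{0,2\}$ we thus have $G_x^1=G_x^i+O(\eta)$ for all $x\notin f$. Since $c_e(z)=G_e(1_z)$, at most $N$ applications of (2.2) carry this estimate to every edge. Hence $\Delta=O(\eta)$, and Lemma 1 with (H3) supplies the return. ∎

COROLLARY. *Let $Q_0$ be strictly positive, and let $\hat Q_n$ be the empirical law of $n$ independent transitions from each pair. With probability tending to one, the only laws $Q\succeq\hat Q_n$ are $Q_0$ and $\hat Q_n$.*

PROOF. Take $P$ for $R=M(SAS)$. In affine coordinates on the laws centred at $Q_0$, let $P_k$ be its nonzero homogeneous part of lowest degree $k$. By the central limit theorem, $n^{k/2}P(\hat Q_n)$ converges in distribution to $P_k(\xi)$, where $\xi$ is a nondegenerate normal vector. This limit is almost surely nonzero, so $\Pr\{P(\hat Q_n)=0\}\to0$. ∎

### 4.2. Average Case.

THEOREM 4. *Under* (B), *Theorems 1 and 2 hold for the average return. Theorem 3 holds for the average return when $Q_0$ and $Q_2$ are irreducible and $Q_1$ ranges over a compact set of irreducible laws, on which $\gamma$ may also depend.*

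PROOF. Each row of every auxiliary law in the proofs of Theorems 1 and 2 is a mixture of the corresponding rows of $Q_0$ and $Q_2$. By (B) these laws are irreducible, so § 2 applies to them. The algebraic steps use only § 2, the affine dependence of $b(x)$ on $q(x)$, and the fact that all rows $b(x)$ have the same nonzero sum.

Discounting was otherwise used only to bound $K$, the coefficients and denominators of (2.2), and the factor $m$ in (H3). On a compact set of irreducible laws these bounds follow from continuity. ∎

## § 5. Example (Two Wrong Rows).

By Theorem 2 (a), gradually correcting a single wrong row never lowers the true return. With two wrong rows, we show that it can be lowered exponentially many times. The construction iterates the tent map, a device familiar from neural networks [9].

Fix $\alpha\in(0,1)$ and $k\ge1$, and put $\varepsilon=(\alpha/4)^k$ and $a_j=\alpha\varepsilon(\alpha/4)^j$. The following law on $2k+6$ states depends affinely on $t\in[0,1]$, and the truth is $t=0$. We write $u_0=p$ and $v_0=o$.

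| State | Return | Next state (probability) |
|---|---|---|
| $o$ | $0$ | $o$ |
| $\pm$ | $\pm1$ | $o$ |
| $p$ | $0$ | $+\ (t)$, $\ -\ (1-t)$ |
| $p'$ | $0$ | $p\ (t)$, $\ o\ (1-t)$ |
| $u_j$, $1\le j\le k$ | $-a_j$ | $u_{j-1}$ or $v_{j-1}$, by choice |
| $v_j$, $1\le j\le k$ | $0$ | $u_{j-1}\ (1/2)$, $\ v_{j-1}\ (1/2)$ |
| $\sigma$, action 1 | $0$ | $p'\ (1/2)$, $\ u_k\ (1/2)$ |
| $\sigma$, action 2 | $0$ | $p\ (\alpha/4)$, $\ v_k\ (1/2)$, otherwise $o$ |

Where no choice is shown, a second action leads to $o$ with return $-3$, and it is never optimal. Only one row at $p$ and one at $p'$ depend on $t$.

Put $\zeta=2t-1$. The estimated optimal values satisfy $V(p)=\alpha\zeta$ and $V(p')=\alpha^2(\zeta^2+\zeta)/2$. The numbers $y_j=(V(u_j)-V(v_j))/a_j$ satisfy

$$y_0=\zeta/\varepsilon,\qquad y_j=2|y_{j-1}|-1.$$

At $\sigma$, the estimated value of action 1 minus that of action 2 is

$$\alpha^3\zeta^2/4+\alpha^2\varepsilon^2y_k/2.$$

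At $\zeta=\varepsilon(-1+m2^{1-k})$, $m=0,1,\dots,2^k$, we have $y_k=(-1)^m$ and $|\zeta|\le\varepsilon$. So the estimate selects action 1 for even $m$ and action 2 for odd $m$.

Under the true law, any policy which avoids the return $-3$ has value $0$ at $p'$ and $-\alpha$ at $p$. Its values at $u_k$ and $v_k$ have modulus at most $\alpha^{k+1}+\sum_{j\ge1}a_j\le2\alpha^{k+1}$. Its true return from $\sigma$ is therefore within $\alpha^{k+2}$ of $0$ under action 1, and within $\alpha^{k+2}$ of $-\alpha^3/4$ under action 2.

Hence, as the estimate moves straight to the truth, the true return falls at least $2^{k-1}$ times, however ties are broken. Each fall is at least $\alpha^3/4-2\alpha^{k+2}$, which exceeds $\alpha^3/5$ for large $k$.
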